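# Where the completely positive hierarchy converges: homogeneous spaces and hypergraphs

Claude

*Autonomous unpublished manuscript*

## Summary

The completely positive hierarchy is known to converge to the measurable independence number for thick graphs and for distance graphs on spheres, projective spaces, and Euclidean space. This paper determines the quotients of a compact connected Lie group by a connected subgroup on which it converges for every invariant graph. They include the complex Grassmannians and $\mathrm{SU}(3)$, but not the circle or $\mathrm{SU}(4)$.

On $S^{n-1}$, the hierarchy is shown to converge for all invariant $k$-uniform hypergraphs with edges in general position exactly when $k<n$. Convergence is also proved for thick hypergraphs of every uniformity, and for sets in $\mathbb R^n$ avoiding simplices with at most $n$ vertices.

## 1. Introduction

Many questions in extremal geometry ask for the *measurable independence number*
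$$
\alpha(H)=\sup\{\,\mu(I): I\subseteq V\text{ measurable and } I^k\cap E=\emptyset\,\}
$$
of a $k$-uniform hypergraph $H=(V,E)$. Here $(V,\mu)$ is a probability space, and $E$ is viewed as a measurable symmetric subset of $V^k$. Witsenhausen's problem, where $E$ consists of the orthogonal pairs in $S^{n-1}$, is a typical example. We assume throughout that $\alpha(H)>0$.

Bachoc, Nebe, Oliveira, and Vallentin [1] bounded such numbers by an extension of the Lovász theta number. DeCorte, Oliveira, and Vallentin [8] made the bound exact by optimizing over completely positive kernels. Relaxing complete positivity gives the following hierarchy, introduced for graphs by Bekker, Kuryatnikova, Oliveira, and Vera [3] and for hypergraphs in Bekker's thesis [2].

Let $C_r(V,k)^*$ be the closure in $L^2(V^k)$ of the set of marginals $x\mapsto\int_{V^r}F(x,y)\,d\mu^r(y)$ of nonnegative symmetric functions $F\in L^2(V^{k+r})$. These cones decrease with $r$. A symmetric function $A$ on $V^k$ is *slice positive* if the kernel $A_z=A(\cdot,\cdot,z)$ is positive semidefinite for almost all $z\in V^{k-2}$. Consider
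$$
\sup\Bigl\{\,\int A\,d\mu^k : A\in C_r(V,k)^*\text{ is slice positive and vanishes on }E\,\Bigr\}
$$
under one of two normalizations.

- For $\vartheta_r^{\rm big}(H)$, the kernel $\int A_z\,d\mu^{k-2}(z)$ has trace $1$.
- For $\vartheta_r(H)$, the function $A$ is continuous and $\int A(x,\ldots,x)\,d\mu(x)=1$.

The second program, called $\vartheta_{\rm small}$ in [2], is used when a compact group acts transitively on $V$, preserving $\mu$ and the Borel set $E$. Then $\vartheta_r(H)\ge\alpha(H)^{k-1}$ [2, Lemma 4.4]. We say that *the hierarchy converges* for $H$ if $\vartheta_r(H)\to\alpha(H)^{k-1}$.

Convergence is known for graphs on $S^{n-1}$, with $n\geq3$, defined by forbidden inner products in $(-1,1)$; see [3] and [2, Theorem 5.5]. The same argument covers the other compact two-point homogeneous spaces of dimension at least $2$. Bekker also proves convergence for thick graphs and for distance graphs on $\mathbb R^n$ [2, Theorems 5.3 and 9.3]. Two problems are left open in [2, §5.4]: other groups, and $k>2$. Our first theorem concerns the former.

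**Theorem 1.1.** *Let $\Gamma$ be a compact connected Lie group and $K\ne\Gamma$ a closed connected subgroup. The hierarchy converges for every $\Gamma$-invariant graph on $\Gamma/K$ if and only if $[L:K]\le3$ for every closed subgroup $L$ with $K\subseteq L\subsetneq\Gamma$.*

The condition holds for complex Grassmannians and for spheres of dimension at least $2$, where the inner product $-1$ may now be forbidden too. It fails for all tori. For a compact connected simple Lie group under two-sided translation, it says that the center has at most three elements.

Say that vectors in $\mathbb R^n$ are in *general position* if any $n$ or fewer of them are linearly independent.

**Theorem 1.2.** *Let $n,k\ge2$. The hierarchy converges for every $\mathrm O(n)$-invariant $k$-uniform hypergraph on $S^{n-1}$ with edges in general position if and only if $k<n$.*

*If $k\ge\max\{n,3\}$, there is moreover a $c=c(n,k)>0$ with the following property. For every $\epsilon>0$, some such hypergraph with finitely many orbits of edges has $\alpha(H)\le\epsilon$ and $\vartheta_r(H)\ge c$ for all $r$.*

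The range $k<n$ is the one in which Castro-Silva [5] proved his spherical counting lemma, and [2] suggests his work as a route to convergence. Other bounds for simplex-avoiding sets were given by Castro-Silva, Oliveira, Slot, and Vallentin [6] and by Czifra, Dúcz, Madarasi, Varga, and Zsámboki [7].

The third theorem needs no group. Write
$$
\alpha_0(H)=\sup\{\,\mu(U):\mu^k(U^k\cap E)=0\,\}.
$$
Thickness of $E$ is a density condition, defined in [2, §4.2]. We use it only through [2, Lemma 4.6]: if $E$ is thick and $\mu^k(U^k\cap E)=0$, then $U$ differs from an independent set by a null set.

**Theorem 1.3.** *If $(V,\mu)$ is countably generated and $k\geq2$, then $\vartheta_r^{\rm big}(H)\to\alpha_0(H)$. In particular, $\vartheta_r^{\rm big}(H)\to\alpha(H)$ if $E$ is thick.*

Sections 3 and 4 contain the convergence proofs, where slice positivity supplies the necessary compactness. Sections 5 and 6 contain the counterexamples, which exploit that the cones $C_r(V,k)^*$ do not detect bounded changes on sufficiently thin sets. Section 7 treats Euclidean space.

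## 2. Notation and preliminaries

Let $\Gamma$ be a compact Lie group and $V=\Gamma/K$. Invariant measures have total mass $1$, and $\operatorname{Av}A(x)=\int_\Gamma A(gx_1,\ldots,gx_k)\,dg$. If $f_1,\ldots,f_k\in L^k(V)$, then $\operatorname{Av}(f_1\otimes\cdots\otimes f_k)$ is bounded by $\prod_i\|f_i\|_k$, by Hölder's inequality. Approximating the $f_i$ by continuous functions shows that it is continuous. If $A$ is continuous and slice positive, then all its slices are positive semidefinite.

Given an invariant metric on $V$, let $B_\rho(x)$ be the closed ball of radius $\rho$ around $x$, and let $v_\rho$ be its measure. The kernel
$$
b_\rho(x,y)=\mu(B_\rho(x)\cap B_\rho(y))/v_\rho
$$
is continuous, invariant, and positive semidefinite. It takes values in $[0,1]$, equals $1$ on the diagonal, vanishes at distances above $2\rho$, and has integral $v_\rho$. For a Riemannian metric, the Euclidean isodiametric inequality in normal coordinates gives, as $\rho\to0$,
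$$
\operatorname{diam}U\le2\rho\quad\Longrightarrow\quad\mu(U)\le(1+o(1))v_\rho. \tag{1}
$$

**Lemma 2.1.** *If $A\geq0$ is symmetric and all its slices are positive semidefinite, then $A\le\sup_xA(x,\ldots,x)$.*

*Proof.* It suffices to consider finite $V$. Let $p$ maximize $A$. Since $A(x,y,z)^2\le A(x,x,z)A(y,y,z)$, replacing any coordinate of $p$ by $p_1$ gives another maximizer. Repeating this shows that $(p_1,\ldots,p_1)$ is a maximizer. ∎

The next lemma is the de Finetti argument of Diaconis and Freedman [9].

**Lemma 2.2.** *Let $\mu$ be a Borel probability measure on a compact metric space $V$. Suppose $A_r\in C_r(V,k)^*$ and $\int A_r\to\vartheta>0$. Then there is a random probability measure $\nu$ on $V$ such that, along a subsequence, $A_r\mu^k\to\vartheta\,\mathbb E\nu^k$ weakly.*

*Proof.* Choose a symmetric probability density on $V^{k+r}$ whose marginal is within $1/r$ of $A_r/\int A_r$ in $L^1$. Let $\nu_r$ be the empirical measure of $k+r$ points with this joint density. If $k$ indices are drawn with replacement, they are distinct with probability at least $1-k^2/(k+r)$. Hence $A_r\mu^k-\vartheta\,\mathbb E\nu_r^k\to0$ in total variation. The probability measures on $V$ form a compact metrizable space, so a subsequence of $(\nu_r)$ converges in law. ∎

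We also use the following consequence of weak compactness. If $1<p<\infty$, if $f_j\mu\to\nu$ weakly, and if $\liminf_j\|f_j\|_p<\infty$, then
$$
\nu=f\mu\quad\text{with}\quad\|f\|_p\le\liminf_j\|f_j\|_p. \tag{2}
$$

## 3. The thick setting

For $k>2$ the trace normalization does not bound the $L^2$ norm. A weaker bound is enough, and it follows from the usual proof of the mixed-norm inequalities of Littlewood and Blei.

**Lemma 3.1.** *Every feasible solution of $\vartheta_r^{\rm big}(H)$ has $\|A\|_{k/(k-1)}\le1$.*

*Proof.* By slice positivity and monotone convergence,
$$
\int\|A_z\|_2\,dz\le\int\operatorname{Tr}A_z\,dz=1.
$$
For $i<j$, let $\|A\|_{ij}$ be the iterated norm, taken in the order $x_1,\ldots,x_k$, with exponent $2$ for $x_i,x_j$ and exponent $1$ elsewhere. By Minkowski's inequality, moving the two $L^2$ integrations to the inside can only increase this norm. So symmetry gives $\|A\|_{ij}\le1$.

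For each variable, the mean of the reciprocal exponent over all pairs $ij$ is $(k-1)/k$. Hölder's inequality for mixed norms [4] now gives
$$
\|A\|_{k/(k-1)}\le\prod_{i<j}\|A\|_{ij}^{1/\binom k2}\le1.\qquad ∎
$$

*Proof of Theorem 1.3.* If $\mu(U)>0$ and $\mu^k(U^k\cap E)=0$, then $\mathbf 1_{U^k\setminus E}/\mu(U)^{k-1}$ is feasible with value $\mu(U)$. So $\vartheta=\lim_r\vartheta_r^{\rm big}(H)\ge\alpha_0(H)$.

The indicators of a countable generating family map $V$ to $\{0,1\}^{\mathbb N}$, and every measurable function on a power of $V$ factors through this map. Both the programs and $\alpha_0$ depend on $E$ only up to null sets. We may thus assume that $V$ is a closed subset of $\{0,1\}^{\mathbb N}$ on which $\mu$ has full support.

Take feasible $A_r$ with $\int A_r\to\vartheta$, and take $\nu$ from Lemma 2.2. By Lemma 3.1, a further subsequence converges weakly in $L^{k/(k-1)}$. Its limit is the density of $\vartheta\,\mathbb E\nu^k$ and has integral $0$ over $E$. Hence $\nu^k(E)=0$ almost surely.

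Let $\mathcal P_j$ be the partition of $V$ by the first $j$ coordinates, and put $f_j=\sum_{P\in\mathcal P_j}\nu(P)\mathbf 1_P/\mu(P)$. The functions $\mathbf 1_P/\sqrt{\mu(P)}$ are continuous and orthonormal, so the trace constraint gives
$$
\vartheta\,\mathbb E\|f_j\|_2^2=\lim_r\sum_{P\in\mathcal P_j}\frac1{\mu(P)}\int_{P^2\times V^{k-2}}A_r\le1.
$$
By Fatou's lemma and (2), almost surely $\nu=f\mu$, and $\mathbb E\|f\|_2^2\le1/\vartheta$. Since $\nu^k(E)=0$, the set $\{f>0\}$ has measure at most $\alpha_0(H)$. Therefore $1=(\int f)^2\le\alpha_0(H)\|f\|_2^2$. Taking expectations gives $\vartheta\le\alpha_0(H)$. ∎

## 4. The homogeneous setting

Let $V=\Gamma/K$ with $\Gamma$ a compact Lie group. Fix continuous probability densities $\phi_j$ on $\Gamma$, invariant under inversion and conjugation, whose supports shrink to the identity. Set
$$
S_jf(x)=\int_\Gamma\phi_j(g)f(gx)\,dg.
$$
This operator has a continuous, symmetric, invariant kernel, so it also maps measures to continuous functions. We have $(S_j\nu)\mu\to\nu$ weakly, and $S_jf\to f$ in $L^p$ for $1\le p<\infty$.

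Let $\mathcal S$ be the set of continuous, invariant, slice-positive functions $V^k\to[0,1]$. Call $p\in V^k$ *stable* if
$$
\lim_{j\to\infty}\ \sup_{A\in\mathcal S}|A(p)-S_j^{\otimes k}A(p)|=0.
$$

**Theorem 4.1.** *The hierarchy converges for a $\Gamma$-invariant hypergraph $H$ on $V$ in each of the following cases.*

(i) *Every edge is stable.*

(ii) *We have $k=2$, and there is a closed subgroup $L\supseteq K$ with $q=[L:K]<\infty$ such that the fibers of $V\to\Gamma/L$ are cliques and every edge between different fibers is stable.*

*Proof.* Write $\alpha=\alpha(H)$ and $\vartheta=\lim_r\vartheta_r(H)$. Averaging preserves feasibility, so there are invariant feasible $A_r$ with $\int A_r\to\vartheta$. They lie in $\mathcal S$ by Lemma 2.1. Along a subsequence, Lemma 2.2 gives
$$
\vartheta\,\mathbb E\prod_{i=1}^kS_j\nu(x_i)=\lim_rS_j^{\otimes k}A_r(x)\qquad\text{for all }j\text{ and }x\in V^k. \tag{3}
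$$
Integrating over the diagonal gives $\mathbb E\|S_j\nu\|_k^k\le1/\vartheta$. By Fatou's lemma and (2), almost surely $\nu=f\mu$, and $\mathbb E\|f\|_k^k\le1/\vartheta$.

Let $p$ be a stable edge. The right side of (3) is constant on the orbit of $p$, and tends to $0$ there as $j\to\infty$. Averaging over the orbit and applying Fatou's lemma shows that $\operatorname{Av}f^{\otimes k}(p)=0$ almost surely. Apply this to a countable dense subset of the stable edges. By continuity, almost surely $\operatorname{Av}f^{\otimes k}$ vanishes on all stable edges.

Next pass to density points, as in [8]. Let $U=\{f>0\}$, and choose a subsequence along which $S_j\mathbf 1_U\to\mathbf 1_U$ almost everywhere. Let $I$ be the set of points of $U$ where the limit is $1$. For $p\in I^k$ and large $j$ in the subsequence,
$$
\int\phi_j(g)\prod_i\mathbf 1_U(gp_i)\,dg\ge1-\sum_i\bigl(1-S_j\mathbf 1_U(p_i)\bigr)>0.
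$$
Thus $\operatorname{Av}f^{\otimes k}(p)>0$, and $I$ contains no stable edge.

In case (i), the set $I$ is independent. Hölder's inequality gives $1=(\int f)^k\le\alpha^{k-1}\|f\|_k^k$, and taking expectations gives $\vartheta\le\alpha^{k-1}$.

In case (ii), let $\Pi$ be averaging over the fibers; it commutes with $S_j$. As the fibers are cliques, the positive-semidefinite kernel $\Pi^{\otimes2}A_r$ equals $1/q$ on the diagonal, and hence is at most $1/q$ everywhere. So (3) and Fatou's lemma yield $\mathbb E\|\Pi f\|_2^2\le1/(q\vartheta)$.

Fix a Borel linear order on $V$ and keep the least point of $I$ in each fiber. The resulting set is independent, so the union of the fibers meeting $I$ has measure at most $q\alpha$. The function $\Pi f$ vanishes almost everywhere outside this union. Hence $1\le q\alpha\|\Pi f\|_2^2$, and $\vartheta\le\alpha$. ∎

It remains to find stable tuples. On the sphere, it suffices to vary one inner product at a time.

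**Lemma 4.2.** *Let $\Gamma=\mathrm O(n)$, $V=S^{n-1}$, and $k<n$. The family $\mathcal S$ is equicontinuous at every linearly independent $p\in V^k$. In particular, such a $p$ is stable.*

*Proof.* An element $A\in\mathcal S$ depends only on the off-diagonal entries of the Gram matrix. Take a closed box of such entries around those of $p$ that contains only positive-definite matrices. It suffices to give a modulus of continuity for each entry separately, uniform over the box and over $\mathcal S$. By symmetry, consider the entry $x_1^{\mathsf T}x_2$.

Fix $z=(x_3,\ldots,x_k)$. For $a=1,2$, write $x_a=w_a+c_a\xi_a$, where $w_a\in\operatorname{span}z$, $c_a>0$, and $\xi_a$ is a unit vector in $z^\perp$. The space $z^\perp$ has dimension $m=n-k+2\ge3$. Varying only $x_1^{\mathsf T}x_2=w_1^{\mathsf T}w_2+c_1c_2t$ amounts to varying $t=\xi_1^{\mathsf T}\xi_2$. On the box, $c_1c_2$ is bounded away from $0$ and $|t|$ is bounded away from $1$.

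By invariance, there are continuous functions $h_{ab}$ such that
$$
h_{ab}(\xi^{\mathsf T}\eta)=A(w_a+c_a\xi,\ w_b+c_b\eta,\ z)
$$
for unit vectors $\xi,\eta\in z^\perp$, and $h_{12}=h_{21}$. As $A_z$ is positive semidefinite, both functions $h_{11}+h_{22}\pm2h_{12}$ define positive-semidefinite kernels on $S^{m-1}$. Their values at $1$ sum to at most $4$. Schoenberg's theorem [13] therefore gives
$$
h_{12}=\sum_l\lambda_lP_l^m\qquad\text{with}\qquad\sum_l|\lambda_l|\le1,
$$
where $P_l^m$ are the Gegenbauer polynomials with $P_l^m(1)=1$. For $m\ge3$ these tend to $0$ uniformly on compact subsets of $(-1,1)$ [14, Theorem 8.21.8]. They are thus equicontinuous there, which gives the required modulus. ∎

This proves convergence in Theorem 1.2. For graphs on other spaces, let $\mathfrak g$ be the Lie algebra of $\Gamma$, and $\mathfrak k_x$ that of the stabilizer of $x$. The first paragraph of the next proof follows Ragozin [12].

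**Lemma 4.3.** *If $\Gamma$ is connected and $\mathfrak k_x$ and $\mathfrak k_y$ generate $\mathfrak g$, then $(x,y)$ is stable.*

*Proof.* Let $K_x,K_y$ be the identity components of the stabilizers, with Haar measures $\kappa_x,\kappa_y$. These groups generate $\Gamma$, so for some $m$ the product map $(K_x\times K_y)^m\to\Gamma$ has an image of positive measure. By Sard's theorem it has a regular point. Being analytic on a connected manifold, it is then a submersion almost everywhere. Hence $(\kappa_x*\kappa_y)^{*m}$ has a density $h\in L^1(\Gamma)$.

For $A\in\mathcal S$, write $A(gx,g'y)=\langle\pi(g)u,\pi(g')v\rangle$. Here $\pi$ is the unitary representation on the reproducing kernel Hilbert space of $A$, and $\|u\|,\|v\|\le1$. The orthogonal projections $P=\pi(\kappa_x)$ and $Q=\pi(\kappa_y)$ fix $u$ and $v$, respectively. The operator $Z_j=\mathrm{Id}-\pi(\phi_j)^2$ is a self-adjoint contraction commuting with $\pi$. Therefore
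$$
\begin{aligned}
|A(x,y)-S_j^{\otimes2}A(x,y)|^{2m}&=|\langle Z_ju,v\rangle|^{2m}\le\|Z_jQP\|^{2m}=\|Z_j^{2m}(PQ)^mP\|\\
&\le\|Z_j\pi(h)\|\le\|h-\phi_j*\phi_j*h\|_1.
\end{aligned}
$$
The last expression does not depend on $A$ and tends to $0$. ∎

*Proof of sufficiency in Theorem 1.1.* Let $L$ be the normalizer of $K$. If $L=\Gamma$, then $\Gamma/K$ is a compact Lie group of positive dimension. It then has a subgroup of order $4$, contrary to the hypothesis. So $[L:K]\le3$.

The Lie algebra $\mathfrak k$ of $K$ is a maximal subalgebra of $\mathfrak g$. Indeed, let $\mathfrak h\supsetneq\mathfrak k$ be a subalgebra. The closure of its analytic subgroup contains $K$ with infinite index, so it equals $\Gamma$. Thus $\mathfrak h$ is an ideal. Its orthogonal complement under an invariant inner product commutes with $\mathfrak k$, and so lies in the Lie algebra of $L$. That algebra is $\mathfrak k\subseteq\mathfrak h$, whence $\mathfrak h=\mathfrak g$.

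Points in different fibers of $V\to\Gamma/L$ have different stabilizer algebras, which by maximality generate $\mathfrak g$. Such pairs are stable by Lemma 4.3. On a fiber, an invariant graph induces a vertex-transitive graph with at most three vertices, which is empty or complete. Apply case (i) or (ii) of Theorem 4.1 accordingly. ∎

## 5. The failure of the hierarchy for graphs

All counterexamples use the following lemma. It is a measurable version of the existence of fractional clique decompositions of dense hypergraphs, and the proof adapts the perturbation argument of Dukes [10].

**Lemma 5.1.** *For all $k$, $r$, and $M\geq1$ there is an $\eta>0$ with the following property. Let $W\colon V^k\to[0,M]$ be symmetric and measurable, with*
$$
\int|W(x,z)-1|\,d\mu(x)\le\eta\qquad\text{for all }z\in V^{k-1}.
$$
*If $0\le f\le M\int f<\infty$, then $f^{\otimes k}W\in C_r(V,k)^*$.*

*Proof.* Assume $\int f=1$. Put $\mu'=f\mu$ and $\ell=k+r$, and let $S$ range over the $k$-subsets of $[\ell]$. On the bounded symmetric measurable functions on $V^k$, with the supremum norm, define
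$$
\Phi_Wh(x_1,\ldots,x_k)=\int\prod_{S\ne[k]}W(x_S)\sum_Sh(x_S)\,d\mu'(x_{k+1})\cdots d\mu'(x_\ell).
$$
Every $S\neq[k]$ contains an integration variable. Telescoping the product thus gives $\|\Phi_W-\Phi_1\|\le C\eta$, with $C$ depending only on $k,r,M$.

Take the Hoeffding decomposition $h=\sum_{j=0}^kh_j$. Here $h_j=\sum_{J\subseteq[k],\,|J|=j}u_j(x_J)$, where $u_j$ has $\mu'$-mean zero in each variable and $\|u_j\|_\infty\le2^j\|h\|_\infty$. Then $\Phi_1h_j=\binom{\ell-j}{k-j}h_j$. So $\Phi_1$ is invertible, with $\|\Phi_1^{-1}\|\le3^k$ and $\Phi_1^{-1}1=1/\binom\ell k$.

For small $\eta$, it follows that $h=\Phi_W^{-1}1$ exists and is positive. The nonnegative symmetric function
$$
f^{\otimes\ell}(x)\prod_SW(x_S)\sum_Sh(x_S)
$$
has marginal $f^{\otimes k}W\,\Phi_Wh=f^{\otimes k}W$. ∎

Since the cone is closed and convex, $f^{\otimes k}$ may be replaced by any nonnegative mixture of such tensors with a common $M$.

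**Lemma 5.2.** *Let $K\subseteq L\subseteq\Gamma$ be closed with $\dim L<\dim\Gamma$, and let $G_0$ be an $L$-invariant graph on $X=L/K$. Let $\psi$ be a continuous, invariant, nonnegative, positive-semidefinite kernel on $X$ that vanishes on the edges and has integral $1$. The graph $G$ on $\Gamma/K$ formed by all translates of $G_0$ has*
$$
\alpha(G)=\alpha(G_0)\qquad\text{and}\qquad\vartheta_r(G)\ge1/\psi(x,x)\quad\text{for all }r.
$$

*Proof.* Let $Y=\Gamma/L$. A Borel section of $\Gamma\to Y$ identifies $V$ with $Y\times X$ as a measure space. Each fiber carries a copy of $G_0$, and $\Gamma$ maps fibers to fibers by elements of $L$. Fubini's theorem gives $\alpha(G)=\alpha(G_0)$.

Let $U\subseteq Y$ be a small ball, of measure $v$. Put
$$
Q\bigl((y,x),(y',x')\bigr)=v^{-1}\mathbf 1_U(y)\mathbf 1_U(y')\bigl(\psi(x,x')-1\bigr),\qquad W=1+\operatorname{Av}Q.
$$
The constant function is an eigenfunction of $\psi$ with eigenvalue $1$, so $\psi-1$ is positive semidefinite. Its uniformly convergent Mercer expansion shows that $W$ is continuous and positive semidefinite. Moreover, $0\le W\le1+\psi(x,x)$, $\int W=1$, and $W=\psi$ on every fiber.

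Finally, $W=1$ unless $y$ and $y'$ are within distance $\operatorname{diam}U$. As $\dim Y>0$, Lemma 5.1 with $f=1$ applies once $U$ is small. Thus $W/\psi(x,x)$ is feasible. ∎

*Example 5.3.* Join two points of the circle if their angle is $2\pi/5$. Then $G_0$ is the pentagon, and Lovász's solution for that graph gives $\psi(i,j)=1+(\sqrt5-1)\cos(4\pi(i-j)/5)$. Hence $\alpha(G)=2/5$, while $\vartheta_r(G)\ge1/\sqrt5$ for all $r$. This settles the case $n=k=2$ of Theorem 1.2.

A similar gap exists on every fiber of positive dimension.

**Lemma 5.4.** *If $X=L/K$ is connected and has positive dimension, then there are $G_0$ and $\psi$ as in Lemma 5.2 with $0<\alpha(G_0)<1/\psi(x,x)$.*

*Proof.* Fix an invariant Riemannian metric. The largest number of points at pairwise distance at least $s$ is a monotone integer-valued function of $s$. So it has a constant value $N\ge2$ on some interval $[s,s+4t]$ with $s,t>0$. Choose $x_1,\ldots,x_N$ at pairwise distance at least $s+4t$, and put
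$$
T=\frac1{Nv_t^2}\sum_{i\ne j}\operatorname{Av}\bigl(\mathbf 1_{B_t(x_i)}\otimes\mathbf 1_{B_t(x_j)}\bigr).
$$
This kernel has integral $N-1$ and vanishes at distances below $s+2t$. With $g\in L$ and $y_i\in B_t(x_i)$ independent and uniform,
$$
\langle(\mathrm{Id}+T)u,u\rangle=\frac1N\,\mathbb E\Bigl(\sum_iu(gy_i)\Bigr)^2.
$$
If this is zero, then $u$ is essentially constant on almost every translate of $B_t(x_1)$. By connectedness $u$ is constant, and so $u=0$. Since $T$ is compact, it follows that $\mathrm{Id}+T\succeq\gamma\,\mathrm{Id}$ for some $\gamma\in(0,1)$.

For $\rho<\min\{t,s/4\}$, let $P_\rho$ be averaging over balls of radius $\rho$. Let $\psi$ be the kernel of
$$
P_\rho\bigl((1-\gamma)\mathrm{Id}+T\bigr)P_\rho/(N-\gamma),
$$
and let $G_0$ join the pairs whose distance lies in $(2\rho,s)$. The kernel of $P_\rho^2$ is $b_\rho/v_\rho$. So $\psi$ has the required properties, and
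$$
\frac1{\psi(x,x)}=\frac{N-\gamma}{1-\gamma}\,v_\rho .
$$
On an independent set, being within distance $2\rho$ is an equivalence relation with at most $N$ classes. By (1), $\alpha(G_0)\le(N+o(1))v_\rho$. Small balls are independent, and $(N-\gamma)/(1-\gamma)>N$, so any small $\rho$ works. ∎

A finite fiber need not have such a gap. For finite index we therefore also use edges between different fibers.

**Lemma 5.5.** *Suppose $\dim V>0$, and let $K$ be normal in a closed subgroup $L\subseteq\Gamma$ with $4\le[L:K]<\infty$. Then the hierarchy fails to converge for some invariant graph on $V$.*

*Proof.* The group $F=L/K$ acts freely on $V$ from the right, commuting with $\Gamma$. Choose a Riemannian metric invariant under both actions.

Split $F\setminus\{1\}$ into nonempty inverse-closed sets $\Sigma$ and $\Sigma'$, which is possible because $|F|\ge4$. One of two complementary graphs is connected, so assume that $\Sigma$ generates $F$. Put $\sigma=\mathbf 1_\Sigma/|\Sigma|$. As a convolution operator, $\mathbf 1_{\{1\}}-\sigma$ is positive semidefinite and its kernel consists of the constants. On the constants, $\mathbf 1_{\Sigma'}$ has a positive eigenvalue. Choosing first $\tau\in(0,1)$ and then $\gamma\in(0,1)$ small therefore makes
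$$
w=(1-\gamma)\mathbf 1_{\{1\}}-\sigma+\tau\mathbf 1_{\Sigma'}-\gamma\mathbf 1_F
$$
a function of positive type.

For an $F$-invariant kernel $\kappa$, write
$$
[u,\kappa](x,y)=\sum_{s\in F}u(s)\kappa(xs,y)=\frac1{|F|}\sum_{s,t\in F}u(st^{-1})\kappa(xs,yt).
$$
By the Schur product theorem, this is positive semidefinite if $\kappa$ is and $u$ has positive type. Take $\rho<1$ so small that $d(x,xs)>10\rho$ for $s\ne1$, and set
$$
A_0=[\mathbf 1_{\{1\}}+\sigma,b_\rho]+\gamma[\mathbf 1_F,b_{\rho^2}].
$$
Fix $o\in V$. The kernel $A_0$ is a positive combination of kernels $\operatorname{Av}f^{\otimes2}$. For the first term take $f=\mathbf 1_{B_\rho(o)}+\mathbf 1_{B_\rho(os)}$ with $s\in\Sigma$, and for the second take $f=\sum_{s\in F}\mathbf 1_{B_{\rho^2}(os)}$. Let $G$ join $x$ and $y$ if $A_0(x,y)=0$ or $y\in x\Sigma$. Small balls are independent in $G$.

To bound $\vartheta_r(G)$, let $\beta=b_\rho b_{\rho^2}b_\delta$ be the pointwise product, and put $A=A_0+[w,\beta]$. Both summands are positive semidefinite, so $\int A\ge\int A_0\ge2v_\rho$. The expansion
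$$
A=b_\rho+(1-\gamma)\beta+[\sigma,b_\rho-\beta]+\gamma[\mathbf 1_F,b_{\rho^2}-\beta]+\tau[\mathbf 1_{\Sigma'},\beta]
$$
shows that $A\ge0$, that $A(x,x)=2-\gamma$, and that $A(x,xs)=0$ for $s\in\Sigma$.

Also $|A-A_0|\le\gamma^{-1}\|w\|_\infty A_0$. So $A$ vanishes on all edges, and $A=A_0W$ for a nonnegative symmetric $W$ bounded independently of $\delta$. We can take $W(x,y)=1$ unless $y$ is within $2\delta$ of $xF$. For small $\delta$, Lemma 5.1 gives $A\in C_r(V,2)^*$. Hence
$$
\vartheta_r(G)\ge\frac{2v_\rho}{2-\gamma}\qquad\text{for all }r. \tag{4}
$$

To bound $\alpha(G)$, let $I$ be independent, and assume $o\in I$. Then $I$ lies in the disjoint balls $B_{2\rho}(os)$. Put $I_s=\{\,x\in B_{2\rho}(o):xs\in I\,\}$. If $x\in I_s$ and $y\in I_t$, then $A_0(xs,yt)>0$. This forces $d(x,y)\le2\rho$, and even $d(x,y)\le2\rho^2$ if $s^{-1}t\in\Sigma'$.

Suppose $x\in I_s\cap I_t$ with $s\ne t$. Independence gives $s^{-1}t\in\Sigma'$, so $I_s\subseteq B_{2\rho^2}(x)$. The sets $I_s$ that meet no other are disjoint, and their union has diameter at most $2\rho$. By (1),
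$$
\mu(I)=\sum_s\mu(I_s)\le(1+o(1))v_\rho+|F|v_{2\rho^2}=(1+o(1))v_\rho.
$$
For small $\rho$ this is less than the bound in (4). ∎

*Proof of necessity in Theorem 1.1.* Suppose $K\subseteq L\subsetneq\Gamma$ and $[L:K]\ge4$. Since $\Gamma$ is connected, $\dim L<\dim\Gamma$. If the index is infinite, apply Lemmas 5.2 and 5.4 to the identity component of $L$. Otherwise $K$ is that component, so it is normal in $L$ and Lemma 5.5 applies. ∎

## 6. The failure of the hierarchy for hypergraphs

In this section $V=S^{n-1}$ carries the Euclidean distance. When $k\ge n$, all but one vertex of an edge in general position determine the last vertex up to a reflection. The next lemma turns this rigidity into feasible solutions.

**Lemma 6.1.** *Let $k\ge3$ and $D\ge1$. Let $\mathcal F$ be a finite $k$-uniform hypergraph with vertices in $S^{n-1}$ that satisfies the following.*

(a) *Distinct pairs of vertices have distinct distances, and each pair lies in at most $D$ edges.*

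(b) *For each ordered edge $p$ there is a point $p_1'$ with this property: for all $\delta>0$ and $g\in\mathrm O(n)$ with $\|gp_i-p_i\|\le\delta$ for all $i\ge2$, the point $gp_1$ is within $D\delta$ of $p_1$ or of $p_1'$.*

*Let $H$ consist of all $\mathrm O(n)$-images of edges of $\mathcal F$. Then $\vartheta_r(H)\ge c$ for all $r$, where $c>0$ depends only on $n,k,D$.*

*Proof.* Constants $C$ depend only on $n,k,D$. Take $\delta$ so small that all distances between vertices of $\mathcal F$, and all gaps between these distances, exceed $8\delta$. We construct a bump $Q$ that equals $1$ on the edges, and a completely positive tensor $R$ whose slices dominate those of $Q$.

*The bump.* For an ordered edge $p$, let $m_p$ be the Haar measure of
$$
U_p=\{\,g:\|gp_i-p_i\|\le\delta/2\text{ for all }i\,\}.
$$
For any index $j$ and any points $y_i$, we claim that
$$
\operatorname{Haar}\{\,g:\|gp_i-y_i\|\le2\delta\text{ for all }i\ne j\,\}\le Cm_p. \tag{5}
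$$
Fix $g_0$ in this set and apply (b) to $g_0^{-1}g$. This confines $gp_j$ to two balls of radius $4D\delta$. So the set splits into at most $C$ parts, on each of which every $gp_i$ ranges over a set of diameter at most $\delta/2$. Each part lies in a left translate of $U_p$, proving (5).

Define
$$
Q_p(x)=\int\prod_ib_\delta(x_i,gp_i)\,dg,\qquad Q=\sum_p\frac{Q_p}{Q_p(p)},
$$
where $p$ ranges over the ordered edges of $\mathcal F$. Since $b_\delta\ge1/C$ at distances up to $\delta/2$, we have $Q_p(p)\ge m_p/C$. By (5), $Q_p\le Cm_p$.

If $Q_p(x)\ne0$, then each $\|x_i-x_j\|$ is within $4\delta$ of $\|p_i-p_j\|$. By (a) and $k\ge3$, this determines $p$. So $Q$ is continuous, invariant, and symmetric, it satisfies $0\le Q\le C$, and it equals $1$ on the edges of $H$. It vanishes unless its arguments are more than $2\delta$ apart.

Fix $z=(z_3,\ldots,z_k)$ and a finitely supported signed measure $\nu$. Put
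$$
h(y)=\nu(B_\delta(y)),\qquad Y=V\setminus\bigcup_iB_\delta(z_i).
$$
Then $\int b_\delta(x,u)\,d\nu(x)$ is the mean of $h$ over $B_\delta(u)$. Using $2ab\le a^2+b^2$ and Jensen's inequality,
$$
\int(Q_p)_z\,d\nu^2\le\frac1{2v_\delta}\sum_{j=1}^2\int h(y)^2\operatorname{Haar}(\Omega_{p,j}(y))\,d\mu(y),
$$
where $\Omega_{p,j}(y)$ is the set of $g$ with $\|gp_j-y\|\le\delta$ and $\|gp_i-z_i\|\le2\delta$ for all $i\ge3$.

By (5), this set has measure at most $Cm_p$. If it is nonempty, then $y\in Y$ and $\|y-z_3\|$ determines the pair $\{p_j,p_3\}$. So for each $y$, at most $2k!D$ choices of $(p,j)$ contribute. Summing over $p$ gives
$$
\int Q_z\,d\nu^2\le\frac C{v_\delta}\int_Yh^2\,d\mu. \tag{6}
$$

*The dominating tensor.* Let $Z\subseteq V$ be a maximal set of points more than $2\delta$ apart, so that $|Z|v_\delta\ge1/C$. Let $g\in\mathrm O(n)$ be uniform. Given $g$, take independent variables $\xi_y\in\{-1/2,2\theta\}$ of mean zero for $y\in gZ$; each has variance $\theta$. Put
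$$
f=1+\sum_{y\in gZ}\xi_y\mathbf 1_{B_\delta(y)},\qquad R=\mathbb Ef^{\otimes k}.
$$
The balls are disjoint, so $1/2\le f\le1+2\theta$. The tensor $R$ is a finite mixture of averaged tensor powers, hence continuous and slice positive. It equals $1$ whenever its arguments are more than $2\delta$ apart, so $RQ=Q$.

If two of the $z_i$ are within $2\delta$, then $Q_z=0$. Otherwise $\prod_if(z_i)$ has mean $1$ given $g$, and it does not depend on the $\xi_y$ with $y\in Y$. Condition on $g$ and on the remaining $\xi_y$. The variable $\int f\,d\nu=\nu(V)+\sum_y\xi_yh(y)$ then has variance $\theta\sum_{y\in gZ\cap Y}h(y)^2$. Hence
$$
\int R_z\,d\nu^2=\mathbb E\Bigl[\Bigl(\int f\,d\nu\Bigr)^2\prod_if(z_i)\Bigr]\ge\theta|Z|\int_Yh^2\,d\mu.
$$
By (6), some $\theta=\theta(n,k,D)$ makes $R-Q$ slice positive.

*The feasible solution.* Let
$$
A=(R-Q)^2=R^2(1-Q)^2.
$$
It vanishes on the edges and is slice positive by the Schur product theorem. If $f'$ is an independent copy of $f$, then $R^2=\mathbb E(ff')^{\otimes k}$, with $1/4\le ff'\le(1+2\theta)^2$.

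For $Q(x)\ne0$, the distance $\|x_1-x_2\|$ must be within $4\delta$ of one of finitely many numbers. So $\mu\{x_1:Q(x)\ne0\}\to0$ as $\delta\to0$, uniformly in $x_2,\ldots,x_k$. For small $\delta$, Lemma 5.1 with $W=(1-Q)^2$ thus gives $A\in C_r(V,k)^*$, and also $\int A\ge4^{-k}/2$. As $A(x,\ldots,x)\le(1+2\theta)^{2k}$, normalizing $A$ proves the lemma. ∎

*Proof of Theorem 1.2.* Only the case $k\ge\max\{n,3\}$ remains. Let $a_i=(i,i^2,\ldots,i^{n-1})$ for $i\in[k]$; any $n$ of these points are affinely independent. Consider the hypergraph on $[M]^{n-1}$ whose edges are the sets $\{u+ta_1,\ldots,u+ta_k\}$ with $t$ a positive integer. Each pair lies in at most $k^2$ edges. By the multidimensional Szemerédi theorem of Furstenberg and Katznelson [11], for large $M$ every set of at least $\epsilon M^{n-1}$ vertices contains an edge.

Fix such an $M$ and let $\tau\to0$. Place each vertex $u$ on the sphere at a point $(\tau u,1)+o(\tau)$. Choose these points generically, so that they are in general position and have distinct distances. Call the result $\mathcal F$. It satisfies (a).

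To check (b), let $p$ be an ordered edge with dilation factor $t$, and put $s=t\tau\le1$. The $n-1$ vectors
$$
p_2,\quad(p_3-p_2)/s,\quad\ldots,\quad(p_n-p_2)/s
$$
converge to a linearly independent family, taken from a finite list that depends only on $n$ and $k$. A transformation $g$ as in (b) moves each of them by at most $2\delta/s$. So for small $\tau$, it moves every unit vector $u$ in their span by at most $C\delta/s$, with $C=C(n,k)$.

For a unit normal $e$ of this span, $|(ge)^{\mathsf T}u|=|(ge)^{\mathsf T}(u-gu)|\le C\delta/s$. After enlarging $C$, it follows that $g$ is within $C\delta/s$, in operator norm, of the identity or of the reflection in $e^\perp$. Now $gp_1=gp_2+g(p_1-p_2)$ and $\|p_1-p_2\|\le Cs$. This gives (b), with $p_1'$ the reflection of $p_1$ and $D=D(n,k)$.

Lemma 6.1 yields $\vartheta_r(H)\ge c(n,k)$ for all $r$. An independent set of $H$ contains less than an $\epsilon$-fraction of the vertices of each copy of $\mathcal F$, so averaging over $\mathrm O(n)$ gives $\alpha(H)\le\epsilon$. Small caps are independent, so $\alpha(H)>0$. ∎

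General position cannot be dropped when $3\le k<n$. Indeed, place the hypergraph $\mathcal F$ constructed for $n=2$ on a great circle of $S^{n-1}$. In each ordered edge, $p_1$ is a linear combination of $p_2$ and $p_3$ with coefficients bounded in terms of $k$. So (b) holds with $p_1'=p_1$, and the same unbounded gap occurs.

## 7. Euclidean space

Let $H$ be an isometry-invariant $k$-uniform hypergraph on $\mathbb R^n$, and let $m(H)$ be the supremum of the upper densities of its measurable independent sets. Define $\vartheta_r(H)$ as the supremum of
$$
\mathcal M(A)=\limsup_{T\to\infty}T^{-nk}\int_{[0,T]^{nk}}A
$$
over the continuous, translation-invariant, slice-positive $A$ that vanish on the edges and have $A(0,\ldots,0)=1$. We also require $A|_{U^k}\in C_r(U,k)^*$ for every Borel set $U$ of finite positive measure. For $k=2$ this is the hierarchy of [2, Chapter 9], by [2, Lemma 3.6].

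**Theorem 7.1.** *Let $3\le k\le n$. If the edges of $H$ are affinely independent and have bounded diameter, and if $m(H)>0$, then $\vartheta_r(H)\to m(H)^{k-1}$.*

*Proof.* An independent subset of a cube can be repeated periodically, with gaps wider than any edge. Combined with averaging over translates of the cube, as in [5, Lemma 1], this gives two facts. Periodic independent sets have densities approaching $m(H)$. Independent subsets of a ball have relative measure at most $m(H)+o(1)$ as the radius grows.

If $I$ is periodic and independent with density $d>0$, the average of $\mathbf 1_I^{\otimes k}/d$ over translations is feasible with value $d^{k-1}$. So $\vartheta=\lim_r\vartheta_r(H)\ge m(H)^{k-1}$.

Take feasible $A_r$ with $\mathcal M(A_r)\to\vartheta$. By Lemma 2.1, $0\le A_r\le1$. Let $U$ be a closed ball centered at $0$, and scale Lebesgue measure $\mu$ so that $\mu(U)=1$. The function $x\mapsto\int_{U^k}A_r(x+y)\,d\mu^k(y)$ is slice positive, is constant on the diagonal, and has the same value of $\mathcal M$ as $A_r$. Lemma 2.1 thus gives
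$$
\mathcal M(A_r)\le a_r:=\int_{U^k}A_r\,d\mu^k.
$$
Averaging over $\mathrm O(n)$ preserves feasibility and $a_r$. So assume that each $A_r$ is isometry invariant and, along a subsequence, that $a_r\to a\ge\vartheta$.

The $A_r$ are equicontinuous at every edge, by the proof of Lemma 4.2 with squared distances in place of inner products. The points $w_1,w_2$ now lie in the affine hull of $z$, whose normal space has dimension $n-k+3\ge3$, and
$$
\|x_1-x_2\|^2=\|w_1-w_2\|^2+c_1^2+c_2^2-2c_1c_2t.
$$

Apply Lemma 2.2 on $U$, and let $S_j$ be convolution with a continuous approximate identity whose supports shrink to $0$. Since $A_r\ge0$ outside $U^k$, equation (3) becomes
$$
a\,\mathbb E\prod_iS_j\nu(x_i)\le\liminf_rS_j^{\otimes k}A_r(x).
$$
The right side is at most $1$. It is translation invariant and tends to $0$ on each edge as $j\to\infty$. The functions $S_j\nu$ are supported in balls shrinking to $U$. As in Theorem 4.1, it follows that $\nu=f\mu$ with $\mathbb E\|f\|_k^k\le1/a$, and that almost surely $\int\prod_if(x+p_i)\,dx=0$ for all edges $p$.

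The Lebesgue density points of $\{f>0\}$ therefore form an independent subset of $U$. Hölder's inequality gives $a\le(m(H)+o(1))^{k-1}$ as the radius of $U$ grows. ∎

## 8. Discussion and future directions

By [2, Theorems 5.1 and 5.2], the moment and block moment bounds of a compact homogeneous hypergraph lie between $\alpha(H)$ and $\vartheta_r(H)^{1/(k-1)}$, after a shift of level. They therefore converge in all positive cases of Theorems 1.1 and 1.2. The counterexamples concern only the cones $C_r(V,k)^*$, and do not decide whether these stronger hierarchies always converge.

Theorem 1.1 assumes that $K$ is connected. For any closed $K$, the proof gives convergence when $\mathfrak k$ is a maximal subalgebra and $K$ has index at most $3$ in the normalizer of $\mathfrak k$. This includes the real projective spaces of dimension at least $2$, but it is not a classification for disconnected $K$.

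Finally, the hypergraphs in Section 6 forbid many configurations at once. They leave open whether the hierarchy converges for particular problems with $k=n$, such as avoiding orthonormal bases in $S^2$, which is studied in [7].
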